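# Optimal Berry–Esséen bounds over all estimators of the drift parameter in the α-Brownian bridge: a staircase of rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the α-Brownian bridge $dX_s=-\alpha\frac{X_s}{T-s}ds+dW_s$ be observed on $[0,t]$, with $\alpha$ in a compact subinterval of $(\frac12,\infty)$, and put $\Lambda=|\log(T-t)|$. We study, as $t\uparrow T$, the smallest error of normal approximation that any estimator can achieve uniformly on this interval, when the normal law has mean $\alpha$ and $1+\varepsilon$ times the efficient variance. For $\varepsilon=0$ this error has order $\Lambda^{-1/2}$, the rate of the maximum likelihood estimator. For $\varepsilon$ proportional to $\Lambda^{-1/3}$ it has order $\Lambda^{-k/3}$ between consecutive explicit thresholds for the constant of proportionality, and the integer $k\geq2$ increases by one at each threshold. For small $\varepsilon$ and large $\Lambda\varepsilon^3$, its logarithm has order $-\Lambda\varepsilon^3\log(1/\varepsilon)$. The same rates, with the same normalized thresholds, hold in every one-parameter exponential family with bounded densities, for any analytic parametrization whose asymptotic skewness is not identically zero.

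**Keywords:** α-Brownian bridge, Kolmogorov distance, minimax rate, exponential family, moment problem, deficiency.

**2020 Mathematics Subject Classification:** 60F05; 62F12; 62B15; 62M05.

## 1 Introduction

Let $T>0$ and let $W$ be a standard Brownian motion. The α-Brownian bridge is the solution of
$$X_0=0,\qquad dX_s=-\alpha\frac{X_s}{T-s}\,ds+dW_s,\qquad 0\le s<T. \tag{1}$$
It goes back to the work of Brennan and Schwartz [3] on arbitrage in index futures. When the path is observed up to time $t<T$, the maximum likelihood estimator (MLE) of $\alpha$ is
$$\widetilde\alpha_t=-\int_0^t\frac{X_s}{T-s}\,dX_s\Big/\int_0^t\frac{X_s^2}{(T-s)^2}\,ds .$$
Write $\Lambda=|\log(T-t)|$. The following facts are known as $t\uparrow T$.

- The MLE has a Cauchy limit for $0<\alpha<\frac12$ and a limit of Dickey–Fuller type for $\alpha=\frac12$. For $\alpha>\frac12$, $\sqrt\Lambda(\widetilde\alpha_t-\alpha)$ converges in law to $\mathcal N(0,2\alpha-1)$ (Barczy and Pap [1]).
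- In the last case, the Kolmogorov distance to the limit has exact order $\Lambda^{-1/2}$ (Es-Sebaiy and Moustaaid [5]).

This rate is very slow: $T-t=10^{-6}$ gives $\Lambda^{-1/2}\approx0.27$. The lower bound of [5] concerns one estimator, so it does not say whether the slowness is due to the MLE or to the model. We answer this question, and we determine how much accuracy can be gained by accepting a slightly larger variance.

Fix $\frac12<\alpha_1<\alpha_2$. For $\varepsilon\geq0$ define
$$\mathcal R_t(\varepsilon)=\inf_{\widehat\alpha}\ \sup_{\alpha_1\le\alpha\le\alpha_2}\ \sup_{z\in\mathbb R}\left|\mathbb P_\alpha\left(\sqrt{\frac{\Lambda}{(1+\varepsilon)(2\alpha-1)}}\,(\widehat\alpha-\alpha)\le z\right)-\mathbb P(Z\le z)\right|, \tag{2}$$
where $Z$ is standard normal. The infimum runs over all estimators based on $\{X_s,\ s\le t\}$, which may depend on $\varepsilon,\alpha_1,\alpha_2$. The order of $\mathcal R_t(\varepsilon)$ is governed by
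$$a=\varepsilon\left(\frac{(2\alpha_1-1)\Lambda}{36}\right)^{1/3} \tag{3}$$
and by a universal increasing sequence
$$a_1=0,\qquad a_2=2^{-1/3},\qquad a_3=(1+\sqrt7/2)^{1/3},\qquad\dots,\qquad a_k\to\infty .$$
Theorem 2 states that, for $t$ near $T$,

- $\mathcal R_t(\varepsilon)\asymp(\sqrt\Lambda+\Lambda\varepsilon)^{-1}$ if $a$ stays in a compact subset of $[0,a_2)$;
- $\mathcal R_t(\varepsilon)\asymp\Lambda^{-k/3}$ if $k\geq2$ and $a$ stays in a compact subset of $(a_{k-1},a_k)$;
- $-\log\mathcal R_t(\varepsilon)\asymp\Lambda\varepsilon^3\log(1/\varepsilon)$ if $a$ is large enough and $\varepsilon$ is small enough.

Thus, with the normalization of [5], no estimator improves on the order $\Lambda^{-1/2}$ uniformly on an interval, however short. On the other hand, $\varepsilon=\Lambda^{-1/4}$ gives an estimator with the same limit law as the MLE and an error in (2) smaller than every power of $1/\Lambda$. For a small fixed $\varepsilon>0$, the best error lies between two powers of $T-t$. We do not determine the exact rate at the thresholds $a=a_k$, $k\geq2$, nor the constants in the third regime.

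The staircase is not special to the bridge. Theorem 1 establishes it for one-parameter exponential families with bounded densities, under analyticity and a skewness condition, and we deduce Theorem 2 from it. Informally, an estimator with the prescribed normal law must differ from the MLE by a noise with variance $\varepsilon$, whose third cumulant cancels the skewness of the MLE and whose higher cumulants are negligible. No random variable has exactly such cumulants (Marcinkiewicz [12]). The attainable rate is set by the number of the corresponding moments that a probability measure can match.

Sharp rates for the MLE itself are known in related models. For the Ornstein–Uhlenbeck process, the upper bound is due to Bishwal [2] and the lower bound to Kim and Park [7]. For independent observations, see Pinelis [14]. Viewing an estimator as the MLE plus noise is the idea of Hájek's convolution theorem [6], which concerns limit laws.

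The total variation version of (2) is a deficiency in the sense of Le Cam [8]. The closest earlier work in that direction is by Mammen, on the information in additional observations [10] and on the optimal local Gaussian approximation of an exponential family [11]. Those papers study the symmetric deficiency distance, whereas the error here is one-sided and can be far smaller than $\varepsilon$. Lou, Bresler and Pananjady [9] convert a single observation from certain location families into a Gaussian observation of large variance, with exponentially small error. Like them, we replace a signed kernel by a positive one and renormalize.

Section 2 collects the tools and defines the thresholds. Section 3 treats exponential families, and Section 4 treats the bridge.

## 2 Preliminaries

We write $d_{Kol}\le d_{TV}$ for the Kolmogorov and total variation distances. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $t$ or $\varepsilon$. The notation $x\asymp y$ means $cy\le x\le Cy$.

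**• Gauss quadrature.** Let $m_0,\dots,m_{2l-1}$ be real numbers with $(m_{i+j})_{0\le i,j<l}$ positive definite. Then they are the moments of a measure with $l$ distinct atoms of positive mass.

**• Lagrange interpolation.** Let $\ell_0,\dots,\ell_K$ be the Lagrange basis for distinct nodes $\zeta_i\in[0,1]$, and let $B=1+|\zeta_*|$. If $F$ is holomorphic near the disc $|\zeta|\le3B$, Hermite's remainder formula gives
$$\Big|F(\zeta_*)-\sum_i\ell_i(\zeta_*)F(\zeta_i)\Big|\le2^{-K}\max_{|\zeta|\le3B}|F(\zeta)|. \tag{4}$$

**• Two-constants theorem.** Let $\Phi$ be holomorphic near the disc $|\zeta|\le2B$, with $|\Phi|\le1$ on the disc and $|\Phi|\le r\le1$ on its real diameter. Then $|\Phi|\le r^{1/3}$ for $|\zeta|\le B$. Indeed, at such points the diameter has harmonic measure greater than $1/3$ in each half-disc.

**• Landau–Kolmogorov inequality.** On a compact interval, for fixed $j\geq2$ and small $h>0$,
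$$\|f'\|_\infty\le C\big(h^{-1}\|f\|_\infty+h^{j-1}\|f^{(j)}\|_\infty\big). \tag{5}$$

**• The thresholds.** For $a\geq0$ and $b\in\mathbb R$, define a linear functional on real polynomials in $v$ by
$$\sum_{j\geq0}\langle v^j\rangle_{a,b}\frac{s^j}{j!}=\exp\Big(\frac{as^2}2+\frac{bs^3}6\Big).$$
For $k\geq1$, put
$$a_k=\inf\{a\geq0:\ \langle p^2\rangle_{a,1}\geq0\text{ whenever }\deg p\le k\}.$$

**Lemma 1.** *We have $0=a_1<a_2<\cdots$ and $a_k\to\infty$, with $a_2^3=\frac12$ and $a_3^3=1+\frac{\sqrt7}2$. On polynomials of degree at most $k$, the form $\langle p^2\rangle_{a,b}$ is positive definite if $a>a_k|b|^{2/3}$, and it takes a negative value if $a<a_k|b|^{2/3}$.*

*Proof.* The case $b=0$ is Gaussian. Otherwise we may rescale $v$ so that $b=1$, and we omit $b$ from the notation. Each $a_k$ is finite because $a^{-j/2}\langle v^j\rangle_a\to\mathbb EZ^j$ as $a\to\infty$. For $h>0$, the Hermite expansion gives
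$$\langle p^2\rangle_{a+h}=\big\langle\mathbb E\,p(v+\sqrt hZ)^2\big\rangle_a=\sum_j\frac{h^j}{j!}\Big\langle\big(\mathbb E\,p^{(j)}(v+\sqrt hZ)\big)^2\Big\rangle_a .$$
The term $j=\deg p$ is positive. Hence nonnegativity at $a$ implies positive definiteness at $a+h$, which proves the last assertion.

The moments of orders $0,\dots,6$ are $1,0,a,1,3a^2,10a,15a^3+10$. The Hankel determinants for $k=1,2,3$ are therefore $a$, $2a^3-1$ and $12a^6-24a^3-9$. This gives $a_1,a_2,a_3$.

Suppose that $a_{k+1}=a_k=a$. The form of degree $k$ is degenerate at $a$. Choose $p\ne0$ of minimal degree with $\langle p^2\rangle_a=0$, so that $1\le\deg p\le k$. By the Cauchy–Schwarz inequality, $\langle pq\rangle_a=0$ whenever $\deg q\le k+1$. Applying the identity $\langle vf\rangle_a=a\langle f'\rangle_a+\frac12\langle f''\rangle_a$ to $f=p^2$ gives $\langle p'^2\rangle_a=0$, a contradiction.

Finally, suppose that some $a$ exceeds every $a_k$. Taking for $p$ the Taylor polynomials of $e^{sv}-\lambda$, $\lambda\in\mathbb R$, shows that $M(s)=e^{as^2/2+s^3/6}$ satisfies $M(2s)\geq M(s)^2$. This is false for $s<-a$. ∎

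## 3 Optimal rate of convergence in exponential families

Let $\xi_1,\dots,\xi_n$ be independent with Lebesgue density $e^{\eta x-\psi(\eta)}h(x)$, where $\eta$ ranges over an open interval $\mathcal H$. We assume that each of these densities is bounded. The parameter of interest is $g(\eta)$, where $g$ is real analytic on $\mathcal H$ and $g'$ does not vanish. Put
$$\sigma^2=\frac{g'^2}{\psi''},\qquad\gamma=\frac{3\psi''g''/g'-2\psi'''}{(\psi'')^{3/2}} .$$
Thus $\sigma^2/n$ is the efficient variance and, up to sign, $\gamma/\sqrt n$ is the asymptotic skewness of the MLE. Fix a compact interval $I\subset\mathcal H$ with nonempty interior, and assume that $\gamma_*:=\max_I|\gamma|>0$.

For $|\varepsilon|\le\frac12$, let $Q_\eta=\mathcal N\big(g(\eta),(1+\varepsilon)\sigma^2(\eta)/n\big)$, with density $q_\eta$. Define
$$R_n(\varepsilon)=\inf_{\widehat g}\sup_{\eta\in I}d_{Kol}\big(\mathrm{Law}_\eta(\widehat g),Q_\eta\big),$$
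where the estimator $\widehat g$ may be randomized. Define $R_n^{TV}(\varepsilon)$ in the same way with $d_{TV}$.

We first fix some notation. Replacing $g$ by $-g$ if necessary, we assume $g'>0$. Let $\delta=n^{-1/2}$ and let $\bar\xi$ be the sample mean. Choose compact intervals $I\subset I_0\subset I_1\subset I_2\subset\mathcal H$, each in the interior of the next, and a thin bounded complex neighborhood $\Omega$ of $I_2$. Put
$$U(\eta,z)=\psi(\eta+z)-\psi(\eta)-z\psi'(\eta).$$
There is $c_0>0$ such that, for $\eta,\vartheta\in I_2$,
$$nU(\eta,\vartheta-\eta)\geq2c_0s^2,\qquad\text{where } s=(\vartheta-\eta)\sqrt{n\psi''(\eta)} . \tag{6}$$
Also, for $\vartheta\in I_2$ and real $|\zeta|\le c\sqrt n$,
$$\mathbb E_\vartheta e^{\zeta\sqrt n(\bar\xi-\psi'(\vartheta))}=e^{nU(\vartheta,\delta\zeta)}\le e^{C\zeta^2}. \tag{7}$$
In particular, deviations of $\bar\xi$ of fixed size have probability $O(e^{-cn})$.

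Both the upper and the lower bounds rest on the function
$$G_\eta(s)=e^{nU(\eta,z)}\,\frac{q_{\eta+z}(g(\eta))}{q_\eta(g(\eta))},\qquad z=\frac{\delta s}{\sqrt{\psi''(\eta)}} . \tag{8}$$
With $\widetilde U=(g(\eta+z)-g(\eta))^2/(2\sigma^2(\eta+z))$, we have
$$\log G_\eta(s)=n(U-\widetilde U)+\frac{\varepsilon}{1+\varepsilon}n\widetilde U-\log\frac{\sigma(\eta+z)}{\sigma(\eta)} .$$
Taylor's formula gives
$$U=\frac{\psi''}2z^2+\frac{\psi'''}6z^3+O(z^4),\qquad\widetilde U=\frac{\psi''}2z^2+\frac12\Big(\psi'''-\frac{\psi''g''}{g'}\Big)z^3+O(z^4).$$
Hence, for $\eta\in\Omega$ and complex $|s|\le c\sqrt n$,
$$\log G_\eta(s)=\frac{\varepsilon s^2}{2(1+\varepsilon)}+\frac{\gamma(\eta)\delta s^3}6+\delta sE_1+\varepsilon\delta s^3E_2+\delta^2s^4E_3, \tag{9}$$
where $E_1,E_2,E_3$ are uniformly bounded holomorphic functions of $(\eta,\delta s)$.

The next two lemmas relate $R_n$ to how nearly $G_\eta$ is the Laplace transform of a positive measure. For the first, fix an interior point $\vartheta$ of $I$. For $|\eta-\vartheta|\le\delta$, put
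$$\Gamma_\eta(s)=\frac{G_\eta(u+\kappa s)}{G_\eta(u)},\qquad u=(\vartheta-\eta)\sqrt{n\psi''(\eta)}=O(1),\qquad\kappa=\sqrt{\frac{\psi''(\eta)}{\psi''(\vartheta)}}=1+O(\delta).$$

**Lemma 2.** *Let $1\le S\le c\sqrt n$, with $c$ small. Suppose that finitely many real numbers $b_i$ and $s_i\in[-S,S]$ satisfy*
$$\sum_{i,j}b_ib_j\Gamma_\eta(s_i+s_j)\le-D<0\qquad\text{whenever }|\eta-\vartheta|\le\delta .$$
*Then $R_n(\varepsilon)\geq De^{-CS^2}\big(\sum_i|b_i|\big)^{-2}$.*

*Proof.* Let $\widehat g$ be an estimator whose Kolmogorov error is at most $R$ on $I$. Put $z_i=\delta s_i/\sqrt{\psi''(\vartheta)}$ and $\mathcal B=g([\vartheta-\delta,\vartheta+\delta])$. Let $\mu=\psi'\circ g^{-1}$, and define
$$f_z(y)=\mathbf 1_{\mathcal B}(y)\exp\big(n[\psi(\vartheta+z)-\psi(\vartheta)-z\mu(y)]\big).$$
A change of measure gives
$$0\le\mathbb E_\vartheta\Big[\mathbf 1_{\mathcal B}(\widehat g)\Big(\sum_ib_ie^{nz_i(\bar\xi-\mu(\widehat g))}\Big)^2\Big]=\sum_{i,j}b_ib_j\,\mathbb E_{\vartheta+z_i+z_j}f_{z_i+z_j}(\widehat g). \tag{10}$$
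Let $z=z_i+z_j$. Then $\vartheta+z\in I$ and $0\le f_z\le e^{CS^2}$. The sets $\{f_z>x\}$, $x>0$, are intervals, because $f_z$ is monotone on $\mathcal B$. So $\mathbb E_{\vartheta+z}f_z(\widehat g)$ differs by at most $2Re^{CS^2}$ from
$$\int f_z\,dQ_{\vartheta+z}=\int_{\mathcal B}\Gamma_{g^{-1}(y)}(s_i+s_j)\,Q_\vartheta(dy),$$
where the equality follows from (8). Since $Q_\vartheta(\mathcal B)\geq c$, (10) yields $0\le-cD+2Re^{CS^2}(\sum|b_i|)^2$. ∎

**Lemma 3.** *There are $C_0,c_1>0$ with the following property. Let $\nu$ be a finite measure on $[-v_0,v_0]$. Let $w(\eta,v)$ be measurable, holomorphic in $\eta\in\Omega$ and nonnegative for $\eta\in I_2$, with*
$$\int\sup_{\eta\in\Omega}|w(\eta,v)|\,e^{C_0v^2}\nu(dv)\le C_1. \tag{11}$$
*Put $M_\eta(s)=\int e^{sv}w(\eta,v)\nu(dv)$. Suppose that*
$$|M_\eta(s)-G_\eta(s)|\le re^{c_0s^2}\qquad(\eta\in I_2,\ -S\le s\le S), \tag{12}$$
*where $S\geq1$, $\delta(S+v_0)\le c_1$ and $e^{-c_1S^2}\le r\le1$. Then, with constants depending also on $C_1$:*

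*(a) if $r\geq n^{-l}$ for a fixed integer $l\geq1$, then $R_n^{TV}(\varepsilon)\le C(l)\,r$;*

*(b) for every integer $1\le m\le c_1n$, $\ R_n^{TV}(\varepsilon)\le C^m\big(r^{1/6}+(m/n)^{m/4}\big)$.*

*Proof.* We take $c_1$ small. Then $n$ is large, and every error $O(e^{-cn})$ or $O(e^{-cS^2})$ below is $O(r)$.

*Step 1: the estimator.* Let $J=\psi'(I_1)$ and $x_v(\eta)=\psi'(\eta)+\delta v\sqrt{\psi''(\eta)}$. For $|v|\le v_0$, the map $x_v$ is increasing on $I_2$ and its range contains $J$. Its inverse $\eta_v$ extends holomorphically to a fixed complex neighborhood of $J$, takes values in $\Omega$ there, and satisfies $|\eta_v-\eta_0|\le C\delta|v|$.

Let $p_\eta$ be the continuous density of $\bar\xi$. It is positive on $J$ by Step 2. For $x\in J$, put
$$\pi(x,v)=\frac{w(\eta,v)\,q_\eta(g(\eta))\,g'(\eta)}{x_v'(\eta)\,p_\eta(x)}\bigg|_{\eta=\eta_v(x)},\qquad N(x)=\int\pi(x,v)\,\nu(dv).$$
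If $\bar\xi\in J$ and $N(\bar\xi)>0$, draw $v$ from the law $\pi(\bar\xi,v)\nu(dv)/N(\bar\xi)$ and set $\widehat g=g(\eta_v(\bar\xi))$. Otherwise set $\widehat g=0$.

*Step 2: regularity of $N$.* We use the saddlepoint argument of Daniels [4]. At $\eta=\eta_0(x)$, Fourier inversion gives $p_\eta(x)=\frac n{2\pi}\int\chi_\eta(y)^n\,dy$, where $\chi_\eta$ is the characteristic function of $\xi_1-\psi'(\eta)$.

The densities of $\xi_1$, $\eta\in I_2$, are uniformly bounded and form a compact subset of $L^1$. Hence $\int|\chi_\eta|^2\le C$, and $|\chi_\eta(y)|\le1-c$ for $|y|\geq y_0$, where $y_0>0$ is small and fixed. This range therefore contributes $O(e^{-cn})$. The remaining part is
$$\frac n{2\pi}\int_{-y_0}^{y_0}e^{nU(\eta,iy)}dy=\sqrt{\frac n{2\pi\psi''(\eta)}}\,(1+o(1)).$$
The left side is holomorphic in $\eta\in\Omega$, and the estimate is uniform there. Moreover,
$$p_{\eta_v(x)}(x)=p_{\eta_0(x)}(x)\,e^{-nU(\eta_0(x),\,\eta_v(x)-\eta_0(x))},$$
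and the exponent is holomorphic in $x$ with modulus at most $C_0v^2$. This fixes $C_0$, which we also take at least $1/(4c_0)$. By (11),
$$N=1+f+O(e^{-cn})\quad\text{on }J,$$
where $f$ is real on $J$ and extends holomorphically to a fixed neighborhood of $J$, with $|f|\le C$. Inside expectations we set $f=0$ off $J$.

*Step 3: the unnormalized law.* Let $\vartheta\in I_0$. Let $\widetilde Q_\vartheta$ be the image of $\mathbf 1_J(x)\pi(x,v)p_\vartheta(x)\,dx\,\nu(dv)$ under $(x,v)\mapsto g(\eta_v(x))$. With $s$ as in (6),
$$p_\vartheta(x_v(\eta))/p_\eta(x_v(\eta))=e^{sv-nU(\eta,\vartheta-\eta)}.$$
So the density of $\widetilde Q_\vartheta$ at $y=g(\eta)$, $\eta\in I_2$, is
$$q_\eta(y)\,e^{-nU(\eta,\vartheta-\eta)}\int\mathbf 1_J(x_v(\eta))\,e^{sv}w(\eta,v)\,\nu(dv).$$
By (8), the density of $Q_\vartheta$ is the same expression with the integral replaced by $G_\eta(s)$. Note that $q_\eta(y)\,dy\le C\sqrt n\,d\eta$ and $|s|\asymp\sqrt n|\eta-\vartheta|$.

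On the region $|s|\le S$ the indicator equals one. By (6) and (12), the two densities differ there by $O(r)$ in $L^1$. Since (11) gives $M_\eta(s)\le C_1e^{c_0s^2}$, both measures have mass $O(e^{-cS^2})$ outside this region. Thus $\|\widetilde Q_\vartheta-Q_\vartheta\|_{L^1}\le Cr$. Comparing total masses gives
$$|\mathbb E_\vartheta f(\bar\xi)|\le Cr\qquad(\vartheta\in I_0). \tag{13}$$
The normalization in Step 1 changes $\widetilde Q_\vartheta$ by at most $\mathbb E_\vartheta[|N(\bar\xi)-1|;\bar\xi\in J]+\mathbb P_\vartheta(\bar\xi\notin J)$. Therefore
$$d_{TV}(\mathrm{Law}_\vartheta(\widehat g),Q_\vartheta)\le Cr+\mathbb E_\vartheta|f(\bar\xi)|. \tag{14}$$

*Step 4: proof of (a).* Let $J'\subset J''\subset\psi'(I_0)$ be fixed compact intervals, with $J'$ in the interior of $J''$. Comparing $f(\psi'(\vartheta))$ with $\mathbb E_\vartheta f(\bar\xi)$ in (13) gives, in supremum norms,
$$\|f\|_{J'}\le Cr+C\delta\|f'\|_{J''} .$$
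Each derivative of $f$ is bounded on $J$. So (5), with $h=\sqrt\delta$ and $j=4l$, yields
$$\|f\|_{J'}\le Cr+C\sqrt\delta\,\|f\|_{J''}.$$
Iterating this $4l$ times over nested intervals gives $|f|\le Cr$ on a fixed neighborhood of $\psi'(I)$. Now (14) proves (a).

*Step 5: proof of (b).* Let $\vartheta\in I$, $D=\bar\xi-\psi'(\vartheta)$ and $\Phi(\zeta)=\mathbb E_\vartheta[f(\bar\xi)e^{\zeta\sqrt nD}]$. By (7), $|\Phi|\le C^m$ on $|\zeta|\le2\sqrt m$. For real $\zeta$ in this disc,
$$\Phi(\zeta)=e^{nU(\vartheta,\delta\zeta)}\,\mathbb E_{\vartheta+\delta\zeta}f(\bar\xi),$$
so $|\Phi(\zeta)|\le C^mr$ by (13). The two-constants theorem and Cauchy's inequalities give
$$|\mathbb E_\vartheta[f(\bar\xi)D^j]|\le\delta^jj!\,m^{-j/2}C^mr^{1/3}\le C^mr^{1/3}\qquad(j<m).$$
Also, (7) with $\zeta=\pm\sqrt m$ gives $\mathbb E_\vartheta|D|^m\le C^m(m/n)^{m/2}$.

Let $P$ be the Taylor polynomial of $f$ at $\psi'(\vartheta)$ of degree $m-1$. Its Taylor coefficients are bounded by $C^m$, and $|f(x)-P(x)|\le C^m|x-\psi'(\vartheta)|^m$ on $J$. Writing $f^2=fP+f(f-P)$, we obtain
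$$\mathbb E_\vartheta f(\bar\xi)^2\le C^m\big(r^{1/3}+(m/n)^{m/2}\big).$$
Together with (14), this proves (b). ∎

The last lemma matches a number of moments that may grow with $n$.

**Lemma 4.** *There are absolute constants $\omega,B_0,C>0$ with the following property. Let $B\geq B_0$ and $m=\lfloor B^2/64\rfloor$. Let $\Psi$ be holomorphic on $|\zeta|<2B$, with $\Psi(0)=0$, $|\Psi'(0)|\le\omega$ and $|\Psi''-1|\le\omega$. Then there is a function $w$ on $[-B/2,B/2]$ such that*
$$|w(u)|\le Ce^{-u^2/4},\qquad\int u^jw(u)\,du=(e^\Psi)^{(j)}(0)\quad(0\le j<m).$$
*It is nonnegative if $\Psi$ is real on the real axis. It depends holomorphically on any parameter on which $\Psi$ does.*

*Proof.* For $|u|\le B/2$, put
$$w_0(u)=\frac1{2\pi i}\int_{-iB}^{iB}e^{\Psi(\zeta)-\zeta u}\,d\zeta .$$
We repeatedly use $|\Psi(\zeta)-\zeta^2/2|\le\omega(|\zeta|+|\zeta|^2/2)$, with $\omega$ small and $B_0$ large. Move the contour to $\operatorname{Re}\zeta=u$. The two horizontal segments contribute $O(Be^{-B^2/4})$, and we get $|w_0(u)|\le Ce^{-u^2/4}$.

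If $\Psi$ is real on the real axis, then $w_0$ is real. In this case move the contour to $\operatorname{Re}\zeta=\tau$, where $\tau$ is the real solution of $\Psi'(\tau)=u$. Since $|\tau-u|\le\omega(1+|\tau|)$, the horizontal segments obey the same bound. We have
$$|\Psi(\tau+iy)-\Psi(\tau)-iyu+y^2/2|\le\omega y^2/2,\qquad\Psi(\tau)-\tau u\geq-\tfrac35u^2-1 .$$
The first inequality shows that the vertical segment contributes at least $ce^{\Psi(\tau)-\tau u}$. As $u^2\le B^2/4$, it follows that
$$w_0(u)\geq ce^{-3u^2/5}-CBe^{-B^2/4}\geq ce^{-u^2}. \tag{15}$$

We next compute the moments of $w_0$ for general $\Psi$. Let $\mathcal C_+$ and $\mathcal C_-$ be the right and left halves of the boundary of the rectangle $|\operatorname{Re}\zeta|\le B/2$, $|\operatorname{Im}\zeta|\le B$, both oriented from $-iB$ to $iB$. Represent $w_0(u)$ by an integral over $\mathcal C_\pm$ when $\pm u>0$. For complex $|s|\le B/8$, integration in $u$ gives
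$$\int_{-B/2}^{B/2}e^{su}w_0(u)\,du=\sum_\pm\frac{\pm1}{2\pi i}\int_{\mathcal C_\pm}e^{\Psi(\zeta)}\,\frac{1-e^{\pm(s-\zeta)B/2}}{\zeta-s}\,d\zeta=e^{\Psi(s)}+O(e^{-B^2/20}).$$
Here we used Cauchy's formula and the bound $\operatorname{Re}\big(\zeta^2/2\pm(s-\zeta)B/2\big)\le-B^2/16$ on $\mathcal C_\pm$. By Cauchy's inequalities, the defects $e_j=(e^\Psi)^{(j)}(0)-\int u^jw_0$ satisfy
$$|e_j|\le Cj!\,(8/B)^je^{-B^2/20}\le Cm^{j/2}e^{-B^2/20}\qquad(j<m).$$

Let $P$ be the polynomial of degree less than $m$ with $\int_{-1}^1x^jP(x)\,dx=e_jm^{-j/2}$ for $j<m$. The absolute values of the coefficients of the $j$th Legendre polynomial sum to at most $3^j$. Expanding $P$ in these polynomials gives
$$\sup_{[-1,1]}|P|\le Cm^23^me^{-B^2/20}=o(e^{-m})\qquad(B\to\infty).$$
By (15), the function $w(u)=w_0(u)+m^{-1/2}P(u/\sqrt m)\mathbf 1_{\{|u|\le\sqrt m\}}$ has the required bound, moments and sign. The construction is linear and continuous in $e^\Psi$, which gives the last assertion. ∎

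We can now prove the result for exponential families.

**Theorem 1.** *Consider an exponential family with bounded Lebesgue densities, a real analytic $g$ with nonvanishing derivative, and an interval $I$ with $\gamma_*>0$, as above. Put $a=\varepsilon(n/\gamma_*^2)^{1/3}$. The following statements hold for all large $n$, both for $R=R_n(\varepsilon)$ and for $R=R_n^{TV}(\varepsilon)$.*

*(i) Fix $0<\bar a<a_2$. Uniformly for $\varepsilon\geq-n^{-1/2}$ with $a\le\bar a$,*
$$R\asymp\frac1{\sqrt n+n|\varepsilon|}.$$

*(ii) Fix $k\geq2$. Uniformly for $a$ in a compact subset of $(a_{k-1},a_k)$,*
$$R\asymp n^{-k/3}.$$

*(iii) There are $a_*,\varepsilon_0,c,C>0$ such that, whenever $a\geq a_*$ and $\varepsilon\le\varepsilon_0$,*
$$\varepsilon^{Cn\varepsilon^3}\le R\le\varepsilon^{cn\varepsilon^3}.$$

*Proof.* Since $R_n\le R_n^{TV}$, it suffices to bound $R_n$ from below and $R_n^{TV}$ from above. In the lower bounds we write $\gamma_0=\gamma(\vartheta)$, and $\Delta_j$ denotes the $j$th forward difference of $\Gamma_\eta$ at $0$ with unit step. Estimates involving $\Gamma_\eta$ are uniform in $|\eta-\vartheta|\le\delta$. If $s_i=i$ and $\sum_ib_ix^i=p(x-1)$, then $\sum b_ib_j\Gamma_\eta(i+j)$ is obtained from $p(v)^2$ by replacing each $v^j$ with $\Delta_j$.

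*Lower bound in (i).* Choose $\vartheta$ with $\gamma_0^2>2\bar a^3\gamma_*^2$. Put $d=|\varepsilon|+\delta$, so that $d^3=O(\delta^2)$ and $d^2=o(\delta)$. By (9), for bounded $s$,
$$\Gamma_\eta(s)=1+P(s)+\tfrac12P(s)^2+\tfrac16\gamma_0\delta s^3+O(\delta d),\qquad P(s)=k_1s+\tfrac12k_2s^2,$$
with $k_1=O(d)$ and $k_2=\varepsilon+O(\delta)$. Therefore
$$\Delta_0=1,\quad\Delta_1=O(d),\quad\Delta_2=\varepsilon+O(\delta),\quad\Delta_3=\gamma_0\delta+O(d^2),\quad\Delta_4=3\varepsilon^2+O(\delta d).$$
Fix $K\geq1$ such that $\Delta_2\le d_1:=|\varepsilon|+K\delta$. Take $p(v)=v^2-\beta v-\varepsilon$ with $\beta=\gamma_0\delta/d_1$. Its coefficients are bounded, and the quadratic form in Lemma 2 equals
$$\Delta_4-2\beta\Delta_3+(\beta^2-2\varepsilon)\Delta_2+2\beta\varepsilon\Delta_1+\varepsilon^2\le2\varepsilon^2-\frac{\gamma_0^2\delta^2}{d_1}+O(\delta d).$$
We have $2\varepsilon^2d_1\le(2\bar a^3\gamma_*^2+o(1))\delta^2$ and $\delta d=o(\delta^2/d_1)$. So the form is at most $-c\delta^2/d$. Lemma 2 gives $R_n\geq c\delta^2/d=c/(\sqrt n+n|\varepsilon|)$.

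*Upper bound in (i).* We use Lemma 3(a) with $S=\log n$. Let $K$ be a large constant. If $|\varepsilon|\le K\delta$, take a unit mass at $0$. By (9), condition (12) holds with $r=C\delta$.

Now suppose $\varepsilon>K\delta$. By (9), the numbers $\mu_j=G_\eta^{(j)}(0)$ satisfy $\mu_1,\mu_3=O(\delta)$ and $\mu_2=\varepsilon(1+o(1))$ on $\Omega$. Put $b=\sqrt K\delta/\varepsilon\le1$. Place the weights
$$\frac{\mu_2}{4b^2}\pm y_1\ \text{ at }\pm b,\qquad\frac{\mu_2}{16b^2}\pm y_2\ \text{ at }\pm2b,$$
and place at $0$ the weight that makes the total equal to one. Here $y_1,y_2$ solve $2b(y_1+2y_2)=\mu_1$ and $2b^3(y_1+8y_2)=\mu_3$. The first three moments are then $\mu_1,\mu_2,\mu_3$. With $C$ independent of $K$,
$$|y_i|\le\frac{C\delta}{b^3}=\frac C{\sqrt K}\,\frac\varepsilon{b^2},\qquad\frac\varepsilon{b^2}=\frac{\varepsilon^3}{K\delta^2}\le\frac CK .$$
For large $K$ the weights are therefore bounded on $\Omega$ and nonnegative on $I_2$.

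The Taylor remainder of $M_\eta$ after degree three is at most $C\varepsilon b^2s^4e^{2|s|}$. That of $G_\eta$ is at most $C\delta^{4/3}s^4$, because $G_\eta$ is bounded on the disc $|s|\le\delta^{-1/3}$. Since $\delta^{4/3}\le C\delta^2/\varepsilon$, condition (12) holds with $r=C\delta^2/\varepsilon$. This proves (i).

*Lower bound in (ii).* By compactness it suffices, for both bounds in (ii), to consider sequences along which $a$ converges to some $a'\in(a_{k-1},a_k)$. Put $\rho=(\gamma_*\delta)^{1/3}$, so that $\varepsilon=a\rho^2$. By (9),
$$G_\eta(s/\rho)\longrightarrow\exp\Big(\frac{a's^2}2+\frac{\gamma(\eta)}{\gamma_*}\frac{s^3}6\Big), \tag{16}$$
uniformly in $\eta\in\Omega$ and locally uniformly in $s\in\mathbb C$.

Choose $\vartheta$ such that $b=\gamma_0/\gamma_*$ satisfies $a'<a_k|b|^{2/3}$. By (16), $\Gamma_\eta(s/\rho)\to\exp(a's^2/2+bs^3/6)$ locally uniformly. Hence $\rho^{-j}\Delta_j\to\langle v^j\rangle_{a',b}$ for each $j$. Lemma 1 provides $p$ of degree at most $k$ with $\langle p^2\rangle_{a',b}<0$. The polynomial $\rho^kp(v/\rho)$ has bounded coefficients, and its quadratic form equals $\rho^{2k}(\langle p^2\rangle_{a',b}+o(1))$. Lemma 2 gives $R_n\geq c\rho^{2k}\asymp n^{-k/3}$.

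*Upper bound in (ii).* Choose $I_2$ so close to $I$ that $a'>a_{k-1}|\gamma/\gamma_*|^{2/3}$ on $I_2$. For $\eta\in I_2$, consider the vector
$$\mathbf m(\eta)=\big(\langle v^j\rangle_{a',\gamma(\eta)/\gamma_*}\big)_{0\le j<2k}.$$
Its Hankel matrix of size $k$ is positive definite by Lemma 1. By choosing the subsequent even moments large enough, we can extend it to $4k$ moments whose Hankel matrix of size $2k$ is positive definite. Gauss quadrature then represents $\mathbf m(\eta)$ with $2k$ distinct nodes and positive weights. Thus $\mathbf m(\eta)$ lies in the interior of the convex cone generated by the vectors $(1,u,\dots,u^{2k-1})$ at these nodes.

By compactness, one finite set of nodes $u_i$ has this property for all $\eta\in I_2$. The linear map from weights to moments is onto, and it maps the open positive orthant onto the interior of the cone. A linear right inverse and a partition of unity therefore give continuous, strictly positive weights on $I_2$ with moments $\mathbf m(\eta)$.

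Approximate these weights closely by polynomials in $\eta$. Then correct them, through the right inverse, so that
$$\sum_iw_i(\eta)u_i^j=\rho^{-j}G_\eta^{(j)}(0)\qquad(0\le j<2k).$$
By (16), for large $n$ the corrected weights are bounded and holomorphic on $\Omega$, and positive on $I_2$. Place the weight $w_i(\eta)$ at $\rho u_i$. Then $M_\eta-G_\eta$ vanishes to order $2k$ at $0$ and is bounded on the disc $|s|\le1/\rho$. Hence $|M_\eta(s)-G_\eta(s)|\le C(\rho|s|)^{2k}$ there. Lemma 3(a), with $S=\log n$ and $r=C\rho^{2k}$, completes the proof of (ii).

*Lower bound in (iii).* Put $A=n\varepsilon^3$. We take $A$ large and $\varepsilon$ small. Choose $\vartheta$ with $\gamma_0\ne0$, and put
$$F(\zeta)=\Gamma_\eta(\varepsilon\sqrt n\,\zeta),\qquad P(\zeta)=\frac{\zeta^2}2+\frac{\gamma_0\zeta^3}6 .$$
By (9), $\log F=A\big(P+O(\sqrt\varepsilon)\big)$ on any fixed complex disc. At $\zeta_*=-2/\gamma_0$ we have $P(2\zeta_*)=2P(\zeta_*)-4\gamma_0^{-2}$. With $\lambda=\exp\big(A(P(\zeta_*)-\gamma_0^{-2})\big)$, it follows that $F(2\zeta_*)\le\lambda^2$ and $F(\zeta_*)\geq2\lambda$. Thus
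$$F(2\zeta_*)-2\lambda F(\zeta_*)+\lambda^2F(0)\le-2\lambda^2. \tag{17}$$

We transfer this inequality to nodes near the origin. For $0\le i\le K$, let $\zeta_i=i\sqrt\varepsilon/K$ and $b_i=\ell_i(\zeta_*)-\lambda\mathbf 1_{\{i=0\}}$. Apply (4) in each variable of $F(\zeta+\zeta')$. This shows that $\sum b_ib_jF(\zeta_i+\zeta_j)$ differs from the left side of (17) by at most $2^{-K}e^{CA}$. Hence it is at most $-\lambda^2$ for $K=\lceil C_2A\rceil$, with $C_2$ a large constant. Moreover,
$$\sum_i|\ell_i(\zeta_*)|\le\Big(\frac{(1+|\zeta_*|)K}{\sqrt\varepsilon}\Big)^K\sum_{i=0}^K\frac1{i!\,(K-i)!}\le\Big(\frac C{\sqrt\varepsilon}\Big)^K .$$
The points $s_i=\varepsilon\sqrt n\,\zeta_i$ lie in $[0,\sqrt A]$, and $|\log\lambda|\le CA$. Lemma 2 with $S=\sqrt A$ gives $R_n\geq\varepsilon^{CA}$.

*Upper bound in (iii).* Put $\Psi_\eta(\zeta)=\log G_\eta(\zeta/\sqrt\varepsilon)$ and $B=b\sqrt A$, where $b\in(0,1)$ is a small constant and $B\geq1$. By (9), uniformly in $\eta\in\Omega$,
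$$|\Psi_\eta(\zeta)-\zeta^2/2|\le C(b+\varepsilon)B^2\quad(|\zeta|\le3B),\qquad|\Psi_\eta'(0)|\le C\varepsilon/\sqrt A .$$
By Cauchy's inequalities, Lemma 4 applies when $b$ and $\varepsilon_0$ are small and $a_*$ is large. It gives functions $w_\eta$ and an integer $m\asymp A$ with $m\le n\varepsilon^3$.

Let $\nu$ be the image of Lebesgue measure on $[-B/2,B/2]$ under $u\mapsto\sqrt\varepsilon u$, and let $w(\eta,\sqrt\varepsilon u)=w_\eta(u)$. Condition (11) holds for small $\varepsilon$. Take $S=\sqrt{m/\varepsilon}$, so that $\delta(S+v_0)\le C\varepsilon$. The function $M_\eta-G_\eta$ vanishes to order $m$ at $0$ and is bounded by $Ce^m$ on the disc $|s|\le S$. The Schwarz lemma gives, for real $|s|\le S$,
$$|M_\eta(s)-G_\eta(s)|\le Ce^m\varepsilon^{m/2}\big(|s|/\sqrt m\big)^m\le(C\varepsilon)^{m/2}e^{c_0s^2}.$$
For small $\varepsilon$, the number $r=(C\varepsilon)^{m/2}$ lies between $e^{-c_1S^2}$ and $1$. Lemma 3(b) yields $R_n^{TV}\le C^m\varepsilon^{m/12}$. After decreasing $\varepsilon_0$, this is at most $\varepsilon^{cA}$. ∎

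## 4 Optimal rate of convergence for the α-Brownian bridge

We return to (1), with $\alpha>\frac12$. Put $\theta=\alpha-\frac12$ and $L=\log\frac T{T-t}$. The classical logarithmic time change
$$Y_s=\frac{X_{T(1-e^{-s})}}{\sqrt{Te^{-s}}}$$
gives $dY_s=-\theta Y_s\,ds+dB_s$ and $Y_0=0$, for a Brownian motion $B$. Observing $X$ on $[0,t]$ is the same as observing $Y$ on $[0,L]$. Define
$$\Xi_s=-\int_0^sY_u\,dY_u=\frac{s-Y_s^2}2,\qquad\Sigma_s=\int_0^sY_u^2\,du .$$
By Girsanov's theorem, the likelihood relative to $\theta=0$ is
$$\exp\big(\theta\,\Xi_L-\theta^2\Sigma_L/2\big). \tag{18}$$

This is a curved exponential family, so Theorem 1 does not apply directly. We compare it with independent copies $\xi_1,\dots,\xi_n$ of the time at which a Brownian motion with drift $\theta$ first reaches $1$. Their common inverse Gaussian density is
$$e^{\theta-\theta^2x/2}\,(2\pi x^3)^{-1/2}e^{-1/(2x)},\qquad x>0 .$$
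These densities are bounded and form an exponential family with $\eta=-\theta^2/2$ and $\psi=-\theta$. We have $\psi'=\theta^{-1}$, $\psi''=\theta^{-3}$ and $\psi'''=3\theta^{-5}$. For the parameter $g=\alpha=\frac12-\psi$, this gives
$$\sigma^2=\theta,\qquad\gamma=-3/\sqrt\theta . \tag{19}$$
The comparison uses a stopping time, in the spirit of Novikov's sequential estimation [13], but it requires no observation after time $t$.

**Lemma 5.** *(a) Let $n\geq L/2$. For every estimator based on $\{X_s,\ s\le t\}$, randomized or not, there is a randomized estimator based on $\xi_1,\dots,\xi_n$ with the same law for all $\theta>0$.*

*(b) Let $n<L/2$. For every randomized estimator based on $\xi_1,\dots,\xi_n$, there is a nonrandomized estimator based on $\{X_s,\ s\le t\}$ whose law differs from it by at most $2e^{-\theta(L-2n)}$ in total variation, for all $\theta>0$.*

*Proof.* (a) We have $\Xi_L\le L/2\le n$. Enlarge the data by the time $\tau$ at which an independent Brownian motion with drift $\theta$ first reaches $n-\Xi_L$. By (18), the joint likelihood relative to $\theta=0$ is
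$$\exp\big(n\theta-\theta^2(\Sigma_L+\tau)/2\big).$$
So $\Sigma_L+\tau$ is sufficient. The likelihood has mean one, so under $\theta=0$ the Laplace transform of $\Sigma_L+\tau$ is $u\mapsto e^{-n\sqrt{2u}}$. It follows that $\Sigma_L+\tau$ has the law of $\xi_1+\dots+\xi_n$ for every $\theta>0$. Given this sum, we can therefore simulate the enlarged data without knowing $\theta$.

(b) We have $d\Xi_s=\theta\,d\Sigma_s-Y_s\,dB_s$ and $\Sigma_\infty=\infty$. By the Dambis–Dubins–Schwarz theorem, $\Xi_s=\theta\Sigma_s+\beta(\Sigma_s)$ for a Brownian motion $\beta$. Let $\tau_n=\inf\{s:\Xi_s=n\}$. Then $\Sigma_{\tau_n}$ has the law of the sufficient statistic $\xi_1+\dots+\xi_n$. It is observed unless $\tau_n>L$. Since $Y_L$ is centered Gaussian with variance at most $1/(2\theta)$,
$$\mathbb P(\tau_n>L)\le\mathbb P(Y_L^2>L-2n)\le2e^{-\theta(L-2n)} .$$
This proves the claim for an estimator that uses $|Y|$ on $[0,L]$ and an independent uniform variable.

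Such a variable can be read from the path. For $\theta=0$, the signs of the infinitely many excursions of $Y$ in $[0,L]$ are independent fair signs, independent of $|Y|$. This remains true for every $\theta$, because (18) depends only on $|Y|$. Use these signs as binary digits. ∎

Our main result follows.

**Theorem 2.** *Let $T>0$ and $\frac12<\alpha_1<\alpha_2$. Let $\mathcal R_t(\varepsilon)$ and $a$ be given by (2) and (3). The following statements hold for all $t$ sufficiently near $T$.*

*(i) Uniformly for $a$ in a compact subset of $[0,a_2)$,*
$$\mathcal R_t(\varepsilon)\asymp\frac1{\sqrt{|\log(T-t)|}+\varepsilon|\log(T-t)|}.$$

*(ii) Fix $k\geq2$. Uniformly for $a$ in a compact subset of $(a_{k-1},a_k)$,*
$$\mathcal R_t(\varepsilon)\asymp|\log(T-t)|^{-k/3}.$$

*(iii) There are $a_*,\varepsilon_0,c,C>0$ such that, whenever $a\geq a_*$ and $\varepsilon\le\varepsilon_0$,*
$$(T-t)^{C\varepsilon^3\log(1/\varepsilon)}\le\mathcal R_t(\varepsilon)\le(T-t)^{c\,\varepsilon^3\log(1/\varepsilon)}.$$

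*The same bounds hold with the total variation distance in place of the Kolmogorov distance. They hold whether or not randomized estimators are allowed.*

*Proof.* We have $L=\Lambda+O(1)$. Put
$$n_+=\lceil L/2\rceil,\qquad n_-=\lfloor L/2-\log^2L-L\varepsilon^2\rfloor,$$
and define $\varepsilon_\pm$ by $(1+\varepsilon_\pm)/n_\pm=2(1+\varepsilon)/\Lambda$. By (19), the normal law $Q_\eta$ for the inverse Gaussian family with parameters $(n_\pm,\varepsilon_\pm)$ is exactly
$$\mathcal N\big(\alpha,\ (1+\varepsilon)(2\alpha-1)/\Lambda\big).$$
Let $I$ be the interval of values of $\eta$ corresponding to $[\alpha_1,\alpha_2]$. Lemma 5 gives, for each version of $\mathcal R_t$ in the statement,
$$R_{n_+}(\varepsilon_+)\le\mathcal R_t(\varepsilon)\le R_{n_-}^{TV}(\varepsilon_-)+2e^{-(2\alpha_1-1)(\log^2L+L\varepsilon^2)}. \tag{20}$$
Furthermore,
$$\gamma_*^2=\frac{18}{2\alpha_1-1},\qquad\varepsilon_\pm=\varepsilon+O\Big(\varepsilon^2+\frac{\log^2\Lambda}\Lambda\Big).$$

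In cases (i) and (ii) we have $n_\pm\sim\Lambda/2$ and $\varepsilon_\pm\geq-n_\pm^{-1/2}$. Also
$$\varepsilon_\pm(n_\pm/\gamma_*^2)^{1/3}=a+o(1),\qquad\sqrt{n_\pm}+n_\pm|\varepsilon_\pm|\asymp\sqrt\Lambda+\Lambda\varepsilon .$$
The last term of (20) is smaller than every power of $1/\Lambda$. So (i) and (ii) follow from the corresponding parts of Theorem 1.

In case (iii), for small $\varepsilon_0$, we have $n_\pm\asymp\Lambda$ and $\varepsilon/2\le\varepsilon_\pm\le2\varepsilon$. Since $\varepsilon^2\geq\varepsilon^3\log(1/\varepsilon)$, the last term of (20) is at most $\varepsilon^{c\Lambda\varepsilon^3}$. Theorem 1(iii) and the identity $T-t=e^{-\Lambda}$ complete the proof. ∎

**Remark.** The time change shows that Theorem 2 also holds for the Ornstein–Uhlenbeck process started at $0$ and observed on $[0,L]$, with $\Lambda$ replaced by $L$ and $2\alpha-1$ by $2\theta>0$. The result depends on the parametrization through $\gamma$. For instance, $g=\log(2\alpha-1)$ has $\gamma\equiv0$ and is not covered.
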